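\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Unconditional Consistency and Limit Laws in the Discrete\\
Fractional Poisson Ornstein--Uhlenbeck Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Araya, Bahamonde, Roa and Torres stated a conditional consistency result for two
drift estimators in a discrete Ornstein--Uhlenbeck model with fractional Poisson
noise, based on $m^\alpha$ observations at mesh $1/m$, $\alpha>3/2$. We determine
the unconditional behaviour of these estimators for every drift $\theta$, every
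$H\in(1/2,1)$ and every $\alpha>0$. The maximizer of their likelihood is mean
square consistent exactly when $\alpha>1$, with risk $O(m^{1-\alpha})$, and this
order is sharp for $\theta<0$. The least squares estimator obeys the same bound
for $\theta\ge0$, but is inconsistent for $\theta<0$. We also obtain the rates
and limit laws. When the intensity of the noise grows with $m$, least squares is
consistent for all $\theta$ and $\alpha>1$, and its limits include Dickman,
Gaussian and Cauchy laws. There is no transition at $H=3/4$.
\end{abstract}

\section{Introduction}

The fractional Poisson process $N^H$ of Wang, Wen and Zhang \cite{WWZ} is the
integral of the Volterra kernel of fractional Brownian motion (fBm) against a
compensated Poisson process. It has the covariance of fBm, hence long memory for
$H>1/2$, and it is not Gaussian. Like fBm \cite{Sot}, it is a limit of weighted
sums of independent two-valued variables \cite{ABTV}.

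Araya, Bahamonde, Roa and Torres \cite{ABRT} used these sums to discretize the
equation
\[
dX_t=\theta X_t\,dt+dN^H_t ,
\]
and proposed two estimators of $\theta$ in the resulting model. Both have well
understood relatives when the noise is Gaussian.

\begin{itemize}
\item Maximum likelihood estimation (MLE). For fBm and a continuous record,
Kleptsyna and Le Breton \cite{KLB} proved consistency. Asymptotic normality for
$\theta<0$ is due to \cite{BK,BCS}, and the Cauchy limit for $\theta>0$ to Tanaka
\cite{Tan}; see also \cite{LR}. Brouste, Cai and Kleptsyna \cite{BCK} treated
autoregressions with fixed coefficients and stationary Gaussian noise.
Likelihoods built on random walk approximations go back to \cite{BTT} and, for the
Ornstein--Uhlenbeck model, to \cite{RTT}.

\item Least squares estimation (LSE). The unweighted estimator for fBm is studied
in \cite{HN,HNZ} for $\theta<0$, where its limit law changes at $H=3/4$, and in
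\cite{BEO} for $\theta>0$. For independent errors with a fixed law, the
discretized equation is the mildly integrated or mildly explosive autoregression
of Phillips and Magdalinos \cite{PM}.
\end{itemize}

The main results of \cite{ABRT}, Theorems 2.5 and 2.6 there, concern $m^\alpha$
observations at mesh $1/m$. They say that the conditional bias and variance of the
estimators tend to zero when $\alpha>3/2$. The unconditional behaviour is left
open. On the basis of simulations, a Gaussian limit is suggested for $H\le3/4$ and
an asymmetric one for $H>3/4$. (All our comparisons refer to the arXiv text; we
have not had access to the later article \cite{ABRT2} by the same authors.) An
unconditional theory has to deal with three obstacles.

\begin{itemize}
\item The estimators involve the inverse of the matrix of weights of the random
walk. This matrix is not Toeplitz, and we have no formula for its inverse.
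\item The Laplace transform computations of the Gaussian theory are unavailable.
\item In the scaling of \cite{ABRT} the expected number of jumps in the whole
sample stays bounded, so the denominator of the estimators does not average out.
\end{itemize}

We prove unconditional mean square bounds for all $\alpha>1$, show that this
threshold is sharp, and find the limit laws for every sign of $\theta$. The
answer contains an exception that the conditional statement does not reveal: for
$\theta<0$, the LSE converges to $0$ instead of $\theta$ on an event of limiting
probability $e^{-\lambda}$. We then find the limit laws of the LSE when the
expected number of jumps tends to infinity, at any speed. This includes the
symmetric random walk of \cite{Sot}.

The main tool is a factorization of the matrix of weights. The first factor can be
handled exactly, through a two-dimensional recursion of the kind used in
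\cite{KLB,BCK}. The second is an invertible Hilbert--Schmidt perturbation of a
Toeplitz operator, and it disappears in the limit. For the mean square bounds we
add a pathwise lower estimate of the denominator.

Section 2 describes the model and states the results. Section 3 contains the
proofs, and Section 4 compares the results with the conclusions drawn from
simulations in \cite{ABRT}.

\section{Preliminaries and main results}

We first recall the noise, then put the model and the estimators in matrix form,
and finally state the theorems.

\subsection{Fractional Poisson process}

Fix $H\in(1/2,1)$ and put $d=H-1/2$. Let
\[
K(t,s)=\frac1{\Gamma(d)}\int_s^t(\tau/s)^d(\tau-s)^{d-1}d\tau\quad(0<s<t),
\qquad K(t,s)=0\quad(s\ge t).
\]
If $N$ is a Poisson process of intensity $\lambda$ and
$\widetilde N_t=N_t-\lambda t$, then
$N^H_t=\lambda^{-1/2}\int_0^tK(t,s)\,d\widetilde N_s$. We use the standard identity
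\begin{equation}\label{cov}
\int_0^\infty\bigl(K(t,s)-K(t',s)\bigr)^2ds=V_H^2|t-t'|^{2H},\qquad
V_H^2=\frac{\Gamma(2-2H)\cos\pi H}{\pi H(1-2H)} .
\end{equation}

Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with
$\PP(\xi_k=1)=p=p_m\in(0,1/2]$. Put $\eta_k=\xi_k-p$ and $\sigma^2=p(1-p)$. We say
that there is a \emph{jump} at $k$ if $\xi_k=1$. The fractional random walk at time
$k/m$ is $\sum_{i\le k}\eta_i\,m\int_{(i-1)/m}^{i/m}K(k/m,s)\,ds$. As $K$ is
homogeneous of degree $d$, its $k$th increment is $m^{-d}(A\eta)_k$, where
$A=(a_{k,i})_{k,i\ge1}$ is the lower triangular matrix
\begin{equation}\label{A}
a_{k,i}=\frac1{\Gamma(d)}\int_{k-1}^k\int_{i-1}^i(\tau/s)^d(\tau-s)_+^{d-1}\,ds\,d\tau .
\end{equation}
Note that $A$ does not depend on $m$. Products and inverses of lower triangular
matrices are compatible with restriction to the first $n$ coordinates, so we use
the same letter for an infinite matrix and its $n\times n$ corner.

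\subsection{Parameter estimation in the Ornstein--Uhlenbeck process}

Fix $\alpha>0$ and integers $n=n_m\sim m^\alpha$, and put
\[
T=n/m,\qquad \rho=1+\theta/m,\qquad J=\xi_1+\dots+\xi_n .
\]
We observe
\begin{equation}\label{model}
X_k=\rho X_{k-1}+m^{-d}(A\eta)_k,\qquad 1\le k\le n,\qquad X_0=0 .
\end{equation}
Model (15) of \cite{ABRT} is the case $p=1-e^{-\lambda/m^\alpha}$, in which
$np\to\lambda$.

Let $L$ be the shift, $(Lx)_k=x_{k-1}$ with $x_0=0$. We write
$\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean product and norm of
$\mathbb R^n$, $e_i$ for the unit vectors, and $\one$ for the vector of ones. The
observable vectors
\[
Z=m^dA^{-1}(I-L)X,\qquad Q=m^dA^{-1}LX
\]
satisfy $Z=(\theta/m)Q+\eta$. This is equation (16) of \cite{ABRT}: in the notation
used there, $Z_{j+1}=(\Delta X_{j+1}-T_j)/F_j$ and $Q_{j+1}=(X_j-S_{j-1})/F_j$. (The
numbers $b^{-1}_{i,k}$ in the definition of $T_j$ and $S_{j-1}$ have to be read as
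entries of an inverse matrix for that equation to hold.) By \eqref{model},
\begin{equation}\label{G}
Q=G\eta,\qquad G=A^{-1}RA,\qquad R=L(I-\rho L)^{-1}.
\end{equation}
Both $G$ and $R$ are strictly lower triangular, and $R_{k,i}=\rho^{k-1-i}$ for
$k>i$. Since $Q_2=a_{1,1}\eta_1/a_{2,2}\neq0$, the vector $Q$ never vanishes.

\subsubsection{Least squares estimator (LSE)}

Minimizing $\|Z-\theta Q/m\|^2$ gives $\hat\theta_{LS}=m\ip QZ/\|Q\|^2$, which is
formula (19) of \cite{ABRT}.

\subsubsection{Maximum likelihood estimator (MLE)}

The likelihood (27) of \cite{ABRT} is $\prod_k(1-p)^{1-\beta_k^2}p^{\beta_k^2}$,
with $\beta_k=Z_k+p-\theta Q_k/m$. For $p<1/2$ it is largest when
$\sum_k\beta_k^2$ is smallest, that is, at
\[
\hat\theta_{ML}=m\ip Q{Z+p\one}/\|Q\|^2 .
\]
The printed formula (26) of \cite{ABRT} has $-p$ in place of $+p$. The sign turns
out to matter, so we treat both versions. For $c\in\{0,1,2\}$ let
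$\hat\theta_c=m\ip Q{Z+(1-c)p\one}/\|Q\|^2$. Then $\hat\theta_0=\hat\theta_{ML}$,
$\hat\theta_1=\hat\theta_{LS}$, $\hat\theta_2$ is the printed version, and
\begin{equation}\label{err}
\hat\theta_c-\theta=m\,\frac{\ip Q{\xi-cp\one}}{\|Q\|^2}.
\end{equation}

\subsection{Main results}

Limits are taken as $m\to\infty$, and $\Rightarrow$ denotes convergence in law.
Inequalities are asserted for all large $m$. The letter $C$ denotes a positive
constant which does not depend on $m$ or on the indices.

\begin{thm}\label{T1}
Let $np\to\lambda\in(0,\infty)$ and $c\in\{0,1,2\}$. If $\alpha\le1$, then
$\hat\theta_c$ is not consistent at any $\theta$. If $\alpha>1$, the following hold.
\begin{itemize}
\item[(i)] If $c=0$ and $\theta\in\mathbb R$, or if $c\in\{1,2\}$ and $\theta\ge0$,
then
\[
\E(\hat\theta_c-\theta)^2\le Cm^{1-\alpha}.
\]
\item[(ii)] If $\theta<0$, then
\[
C^{-1}m^{1-\alpha}\le\E\bigl[(\hat\theta_c-\theta)^2;\,J\ge1\bigr]\le Cm^{1-\alpha}.
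\]
On $\{J=0\}$ the estimator $\hat\theta_c$ is deterministic and tends to
$(1-c)\theta$. Hence $\E(\hat\theta_c-\theta)^2\to c^2\theta^2e^{-\lambda}$.
\end{itemize}
\end{thm}

The limit laws involve two functions. For $\vartheta\in\mathbb R$ and $0<s<t$, let
$g_\vartheta(t,s)=y(t)$, where
\begin{equation}\label{ode}
y'=\vartheta y+(d/t)\,z,\qquad z'=(d/t)\,y,\qquad y(s)=1,\quad z(s)=0 .
\end{equation}
Then $g_\vartheta(t,s)>0$, and $g_0(t,s)=\frac12[(t/s)^d+(s/t)^d]$. We put
$g_\vartheta(t,s)=0$ for $s\ge t$. For $\theta>0$, let
\[
\chi(s)=\theta^{1+d}\int_0^\infty e^{-\theta t}K(t,s)\,dt .
\]
The sequence $\theta T$ has a finite limit exactly when $\theta=0$ or $\alpha\le1$,
so the three cases in each of the next theorems cover all pairs $(\theta,\alpha)$.

\begin{thm}\label{T2}
Let $np\to\lambda\in(0,\infty)$ and $c\in\{0,1,2\}$, and let $N$ be a Poisson
process of intensity $\lambda$.
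\begin{itemize}
\item[(i)] If $\theta<0$ and $\alpha>1$, the law of $T(\hat\theta_c-\theta)$ given
$J\ge1$ converges to the law of
\[
2\lambda\Bigl(\frac{c\lambda}{N_1}-1-c\Bigr)\quad\text{given }N_1\ge1 .
\]
\item[(ii)] If $\theta T\to\vartheta\in\mathbb R$, then
\[
T(\hat\theta_c-\theta)\Rightarrow
\frac{\int_0^1Y_t\,(dN_t-c\lambda\,dt)}{\int_0^1Y_t^2\,dt},\qquad
Y_t=\int_{(0,t)}g_\vartheta(t,s)\,d\widetilde N_s .
\]
\item[(iii)] If $\theta>0$ and $\alpha>1$, then
\[
\rho^n(\hat\theta_c-\theta)\to2c\,\theta\,\frac{\sin\pi d}{\pi d}
\quad\text{in probability}.
\]
Moreover, the law of $(\theta T)^{-1}\log|\hat\theta_{ML}-\theta|$ given $J\ge1$
converges to the law of $\tau^*-2$ given $N_1\ge1$, where $\tau^*$ is the last jump
time of $N$ in $[0,1]$.
\end{itemize}
\end{thm}

Let $\mathcal D_\beta$ have the generalized Dickman law with parameter $\beta>0$
(see \cite{Pin}), that is,
$\E e^{-u\mathcal D_\beta}=\exp\bigl(-\beta\int_0^1(1-e^{-ux})x^{-1}dx\bigr)$.

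\begin{thm}\label{T3}
Let $np\to\infty$. If $\alpha>1$, then $\hat\theta_{LS}\to\theta$ in probability for
every $\theta$. The limit laws are as follows.
\begin{itemize}
\item[(i)] If $\theta<0$, $\alpha>1$ and $nmp^2\to\gamma\in[0,\infty]$, then
\begin{align*}
(\hat\theta_{LS}-\theta)/(mp)&\Rightarrow-2&&\text{if }\gamma=0,\\
(\hat\theta_{LS}-\theta)/(mp)&\Rightarrow2(\mathcal D_\beta/\beta-1),\quad
\beta=\gamma/|\theta|,&&\text{if }0<\gamma<\infty,\\
\sqrt T\,(\hat\theta_{LS}-\theta)&\Rightarrow\mathcal N(0,2|\theta|)
&&\text{if }\gamma=\infty .
\end{align*}
\item[(ii)] If $\theta T\to\vartheta\in\mathbb R$, then
$T(\hat\theta_{LS}-\theta)\Rightarrow\int_0^1Y_t\,dW_t\big/\int_0^1Y_t^2dt$, where
$W$ is a Brownian motion and $Y_t=\int_0^tg_\vartheta(t,s)\,dW_s$.
\item[(iii)] If $\theta>0$, $\alpha>1$ and $mp\to\nu\in[0,\infty]$, then
\[
\frac{\rho^n}{2\theta}(\hat\theta_{LS}-\theta)\Rightarrow
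\begin{cases}
\sin(\pi d)/(\pi d)&\text{if }\nu=0,\\[2pt]
\int_0^\infty e^{-\theta s}d\widetilde N'_s\big/\int_0^\infty\chi(s)\,d\widetilde N''_s
&\text{if }0<\nu<\infty,\\[2pt]
\sqrt{\sin\pi H}\;\mathcal C&\text{if }\nu=\infty .
\end{cases}
\]
Here $\widetilde N',\widetilde N''$ are independent compensated Poisson processes of
intensity $\nu$, and $\mathcal C$ is a standard Cauchy variable.
\end{itemize}
\end{thm}

\begin{rem}
The conditional moments in \cite{ABRT} are computed by holding all of $Q$ fixed
while $\eta$ keeps its unconditional law. Since $Q$ determines
$\eta_1,\dots,\eta_{n-1}$, bounds obtained in this way need not hold for the actual
error. Indeed, by Theorem \ref{T1}(ii), the order $m^{3-2\alpha}$ found there is too
small when $\theta<0$ and $\alpha>2$, even on $\{J\ge1\}$. We use no estimate from
\cite{ABRT}.
\end{rem}

\section{Proofs: preliminary lemmas}

Let $\|M\|_{\HS}^2=\sum_{k,i}M_{k,i}^2$. For a strictly lower triangular $n\times n$
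matrix $M$, orthogonality gives
\begin{equation}\label{iso}
\E\|M\eta\|^2=\sigma^2\|M\|_{\HS}^2,\qquad
\E\ip{M\eta}{\eta}^2=\sigma^4\|M\|_{\HS}^2 .
\end{equation}

\begin{lem}\label{Lelem}
For $k\ge i$ we have $a_{k,i}\ge C^{-1}(k-i+1)^{d-1}$ and
$C^{-1}k^d\le(A\one)_k\le Ck^d$. If $\varphi$ is supported on $\ell$ consecutive
integers, then $\|A^\top\varphi\|\le V_H\ell^H\|\varphi\|_\infty$.
\end{lem}

\begin{proof}
The first bound follows from $\tau/s\ge1$ in \eqref{A}. The beta integral gives
$(A\one)_k=\Gamma(1-d)\int_{k-1}^k\tau^dd\tau$. Finally, $A$ has nonnegative entries
and
\[
\sum_{q<k\le q+\ell}a_{k,i}=\int_{i-1}^i[K(q+\ell,s)-K(q,s)]\,ds,
\]
so the last bound follows from Jensen's inequality and \eqref{cov}.
\end{proof}

Write $(x)_r=x(x+1)\cdots(x+r-1)$. The Taylor coefficients of $(1-z)^{-d}$ and
$(1-z)^d$ satisfy, as $r\to\infty$,
\[
\psi_r=\frac{(d)_r}{r!}=\frac{r^{d-1}}{\Gamma(d)}+O(r^{d-2}),\qquad
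\pi_r=\frac{(-d)_r}{r!}=O(r^{-1-d}).
\]
Let $U$ and $V$ be the diagonal matrices with entries
\[
u_k=\frac{\Gamma(k+d)}{\Gamma(k)}=k^d\bigl(1+O(1/k)\bigr),\qquad
v_k=\frac{\Gamma(k-d)}{\Gamma(k)}=k^{-d}\bigl(1+O(1/k)\bigr),
\]
and put $w_k=u_kv_k$, so that $w_k\to1$. The factorization is
\[
A=A_0B,\qquad A_0=U(I-L)^{-d}V,\qquad B=A_0^{-1}A .
\]

\begin{lem}\label{LB}
The matrices $B$ and $B^{-1}$ are bounded on $\ell^2$ and on $\ell^\infty$. Moreover,
\[
B=h(L)+B',\qquad B^{-1}=\bar h(L)+B'',
\]
where $h,\bar h$ are power series with absolutely summable coefficients and
$h(1)=\bar h(1)=1$. The matrices $B',B''$ are Hilbert--Schmidt, and the $\ell^1$
norms of their rows tend to zero.
\end{lem}

\begin{proof}
\emph{The Toeplitz part.} Let
$t_r=\Gamma(d)^{-1}\int_0^1\int_0^1(r+x-y)_+^{d-1}dx\,dy$, $t(z)=\sum_{r\ge0}t_rz^r$,
and
\[
h(z)=(1-z)^dt(z)=1+(1-z)^d\sum_{r\ge0}(t_r-\psi_r)z^r .
\]
We have $t_r-\psi_r=O((r+1)^{d-2})$. As $2-d>1+d$,
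\begin{equation}\label{conv}
\sum_{l=0}^r|\pi_{r-l}|\,(l+1)^{d-2}\le C(r+1)^{-1-d}.
\end{equation}
Hence the coefficients of $h$ satisfy $|h_r|\le C(r+1)^{-1-d}$, and $h(1)=1$.

The sequence $t_r$ decreases strictly to $0$. This is clear for $r\ge1$, and
$t_1/t_0=2^{d+1}-2<1$. For $|z|\le1$, $z\ne1$, it follows that
\[
(1-z)^{1-d}h(z)=\sum_{r\ge1}(t_{r-1}-t_r)(1-z^r)
\]
has positive real part (the Enestr\"om--Kakeya argument). So $h$ has no zero in the
closed unit disc. By Wiener's lemma, $\bar h=1/h$ has absolutely summable Taylor
coefficients. Thus $h(L)$ is invertible on $\ell^2$ and $\ell^\infty$.

\emph{The remainder.} For $k\ge i$ put $j=k-i+1$, and note that $1/i\le j/k$. Let
$\bar v_i=\int_{i-1}^is^{-d}ds$, and define $E$ by
$a_{k,i}=u_k\bar v_i(t_{k-i}+E_{k,i})$. With
$\kappa(s)=\int_{k-1}^k(\tau-s)_+^{d-1}d\tau$,
\[
\Gamma(d)E_{k,i}=\int_{k-1}^k\int_{i-1}^i\Bigl(\frac{\tau^d}{u_k}-1\Bigr)
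\frac{s^{-d}}{\bar v_i}(\tau-s)_+^{d-1}ds\,d\tau
+\int_{i-1}^i\Bigl(\frac{s^{-d}}{\bar v_i}-1\Bigr)\kappa(s)\,ds .
\]
On $[i-1,i]$ the function $\kappa$ is $O(j^{d-1})$ and has oscillation $O(j^{d-2})$.
The first term is therefore $O(j^{d-1}/k)$. In the second, the bracket has integral
zero and $L^1$ norm $O(1/i)$, so this term is $O(j^{d-2}/i)$. Thus
$|E_{k,i}|\le Cj^{d-1}/k$.

For $i\le l\le k$ we have $(l-i+1)/l\le j/k$, so
$|E_{l,i}|\le C(l-i+1)^{d-2}j/k$. By \eqref{conv},
$|((I-L)^dE)_{k,i}|\le Cj^{-d}/k$. Now
\[
B_{k,i}=\frac{\bar v_i}{v_k}\Bigl(h_{k-i}+((I-L)^dE)_{k,i}\Bigr).
\]
Here $\bar v_i/v_k=(k/i)^d(1+O(1/i))$ and $1-(i/k)^d\le j/k$, so that
$|\bar v_i/v_k-1|\le C(k/i)^dj/k$. Consequently $B'=B-h(L)$ satisfies
\[
|B'_{k,i}|\le Ck^{d-1}\,i^{-d}(k-i+1)^{-d}.
\]
Since $2d<1$, the $k$th row of $B'$ has $\ell^1$ norm $O(k^{-d})$ and squared
$\ell^2$ norm $O(k^{-1-2d})$. So $B'$ is Hilbert--Schmidt. It is also compact on
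$\ell^\infty$, being the norm limit of its truncations to finitely many rows.

\emph{The inverse.} On both spaces $B$ is a compact perturbation of an invertible
operator. It is injective, being triangular with nonzero diagonal. By the Fredholm
alternative it is invertible. The claims on $B''$ follow from
$B''=-\bar h(L)B'B^{-1}$.
\end{proof}

The next lemma shows that conjugation by $B$ does not affect scaling limits.

\begin{lem}\label{Ltransfer}
Let $q=q_m\to\infty$, and let $M=M^{(m)}$ be matrices such that the functions
$(t,s)\mapsto M_{\lceil qt\rceil,\lceil qs\rceil}$ converge in $L^2((0,\infty)^2)$.
Then $\|B^{-1}MB-M\|_{\HS}=o(q)$.
\end{lem}

\begin{proof}
The $L^2$ norm of this step function is $\|M\|_{\HS}/q$. As $B$ and $B^{-1}$ are
bounded, density and linearity reduce the claim to $M_{k,i}=f(k/q)\tilde f(i/q)$
with $f,\tilde f\in C_c^1(0,\infty)$. Then $M/q=x\tilde x^\top$, where
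$x_k=q^{-1/2}f(k/q)$ and $\tilde x$ is defined likewise. The vectors $x$ are bounded
and weakly null in $\ell^2$, so $B''x\to0$ by compactness. Also $L^rx-x\to0$ for
each $r$, so $\bar h(L)x-x\to0$. Hence $B^{-1}x-x\to0$ in $\ell^2$. In the same way
$B^\top\tilde x-\tilde x\to0$.
\end{proof}

Put $G_0=A_0^{-1}RA_0$, so that $G=B^{-1}G_0B$. The columns of $G_0$ solve a
recursion similar to \cite[(24)--(25)]{BCK}, with $d/k$ in the role of the partial
correlations.

\begin{lem}\label{Lrec}
Fix $i\ge1$. Let $(y_i,z_i)=(1,0)$ and, for $k\ge i$,
\begin{equation}\label{rec}
z_{k+1}=\frac{z_k+(d/k)y_k}{1-d^2/k^2},\qquad
y_{k+1}=\rho\Bigl(y_k+\frac dk\,z_{k+1}\Bigr)=\rho\,\frac{y_k+(d/k)z_k}{1-d^2/k^2}.
\end{equation}
Then $(G_0)_{k,i}=y_k/\rho$ for $k>i$. Both sequences are nonnegative, and
\begin{equation}\label{yz}
z_k=\frac d{w_k}\sum_{l=i}^{k-1}\frac{w_ly_l}{l},\qquad
y_k+z_k\le C\max(1,\rho)^{k-i}(k/i)^d .
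\end{equation}
\end{lem}

\begin{proof}
Write $A_0^{-1}LA_0=L+\Lambda$. For $r=k-1-i\ge0$,
\[
(LA_0-A_0L)_{k,i}=\psi_r(u_{k-1}v_i-u_kv_{i+1})
=\psi_ru_kv_i\Bigl(\frac di-\frac d{k-1+d}\Bigr)
=\frac{d^2u_kv_i}{i}\,\frac{(d+1)_r}{r!\,(i+d+r)} .
\]
To apply $A_0^{-1}=V^{-1}(I-L)^dU^{-1}$ to this matrix, we use the classical identity
\[
\sum_{l=0}^r\frac{(-d)_{r-l}}{(r-l)!}\,\frac{(d+1)_l}{l!}\,\frac1{x+l}
=\frac{(x-d)_r}{(x)_{r+1}} .
\]
It is the partial fraction expansion of its right side, because
$(-l-d)_r=(-1)^l(d+1)_l(-d)_{r-l}$. At $x=i+d$ the right side equals
$u_i/((k-1)u_k)$. Therefore
\[
\Lambda_{k,i}=\frac{d^2}{i(k-1)}\,\frac{w_i}{w_k}\quad(k>i),\qquad
\Lambda_{k,i}=0\quad(k\le i).
\]
We have $I+\rho G_0=(I-\rho(L+\Lambda))^{-1}$. The $i$th column $y$ of this matrix
solves $y=e_i+\rho(L+\Lambda)y$. If $z$ is defined by the first formula in
\eqref{yz}, this equation reads $y_{k+1}=\rho(y_k+(d/k)z_{k+1})$. The recursion for
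$z$ follows from $w_{k+1}/w_k=1-d^2/k^2$. Finally, \eqref{rec} gives
\[
y_{k+1}+z_{k+1}\le\max(1,\rho)\,\frac{y_k+z_k}{1-d/k},
\]
and $\prod_{l=i}^{k-1}(1-d/l)^{-1}=v_i/v_k\le C(k/i)^d$.
\end{proof}

We can now describe $G$. Let $\phi_1(t)=(1+t)^{d-1}$ and $\phi_2(s)=s^{-d}/(1+s)$.
Both are decreasing and square integrable on $(0,\infty)$, and $\phi_2$ is
integrable.

\begin{lem}\label{LG}
\begin{itemize}
\item[(a)] If $\theta T\to\vartheta\in\mathbb R$, then
$G_{\lceil nt\rceil,\lceil ns\rceil}\to g_\vartheta(t,s)$ in $L^2((0,1)^2)$.
\item[(b)] If $\theta<0$ and $\alpha>1$, then $G=R+D+\mathcal E$, with strictly
lower triangular matrices satisfying
\[
0\le D_{k,i}\le C\phi_1(k/m)\phi_2(i/m),\qquad\|\mathcal E\|_{\HS}=o(m).
\]
Moreover,
\begin{equation}\label{Gb}
\|G-R\|_{\HS}\le Cm,\qquad\|G\one\|_\infty\le Cm,\qquad
\Bigl\|G\one-\frac m{|\theta|}\one\Bigr\|=o(m\sqrt n).
\end{equation}
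\end{itemize}
\end{lem}

\begin{proof}
Suppose $q\to\infty$ and $q(\rho-1)\to\vartheta$, and fix $0<s<t$. Uniformly for
$qs\le k\le qt+1$, the transition matrix of \eqref{rec} is
\[
I+\frac1q\begin{pmatrix}\vartheta&dq/k\\ dq/k&0\end{pmatrix}+o(1/q).
\]
This is Euler's scheme for \eqref{ode}, so
\begin{equation}\label{pw}
(G_0)_{\lceil qt\rceil,\lceil qs\rceil}\to g_\vartheta(t,s).
\end{equation}

(a) Take $q=n$. By \eqref{yz}, the left side of \eqref{pw} is at most $Cs^{-d}$ on
$(0,1)^2$, so the convergence holds in $L^2$. Apply Lemma \ref{Ltransfer} to the
$n\times n$ corner $M$ of $G_0$, extended by zeros. By triangularity, the corner of
$B^{-1}MB$ is that of $G$.

(b) Put $D=G_0-R$ and $\mathcal E=G-G_0$. By \eqref{rec}, for $k>i$,
\begin{equation}\label{duh}
\rho D_{k,i}=y_k-\rho^{k-i}=\sum_{l=i}^{k-1}\rho^{k-l}\,\frac dl\,z_{l+1}\ge0 .
\end{equation}
Splitting at $k/2$ and using $\rho^{k/2}\le Cm/k$, we see that
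$\sum_{l\le k}\rho^{k-l}l^{d-1}\le Ck^d\min(1,m/k)$. Inserting $z_l\le C(l/i)^d$ in
\eqref{duh} thus gives $y_k\le\rho^{k-i}+C(k/i)^dm/k$. The first formula in
\eqref{yz} now yields
\[
z_k\le C\sum_{l\ge i}\Bigl(\frac{\rho^{l-i}}i+\frac{m\,l^{d-2}}{i^d}\Bigr)\le\frac{Cm}i .
\]
So $z_l\le C(l/i)^d\min(1,m/i)$. A second use of \eqref{duh} gives
\[
D_{k,i}\le C(k/i)^d\min(1,m/k)\min(1,m/i)\le C\phi_1(k/m)\phi_2(i/m).
\]

Since $R$ commutes with $h(L)$,
\[
\mathcal E=(B^{-1}DB-D)+B^{-1}(RB'-B'R).
\]
By \eqref{pw} with $q=m$ and dominated convergence, Lemma \ref{Ltransfer} applies to
$D$. So the first term has Hilbert--Schmidt norm $o(m)$. On $\ell^2$, the operator
$R$ has norm at most $m/|\theta|$, while its rows and columns have norm
$O(\sqrt m)$. Approximating $B'$ in Hilbert--Schmidt norm by a matrix with finitely
many nonzero entries, we get $\|RB'\|_{\HS}+\|B'R\|_{\HS}=o(m)$. Hence
$\|\mathcal E\|_{\HS}=o(m)$.

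The first bound in \eqref{Gb} follows from $\|D\|_{\HS}\le Cm$. The rows of $R$ and
$D$ have $\ell^1$ norm $O(m)$, so the second follows from Lemma \ref{LB}. For the
third, note that $\|D\one\|$ and $\|R\one-m|\theta|^{-1}\one\|$ are $O(m^{3/2})$, and
that $\|\mathcal E\one\|\le\sqrt n\,\|\mathcal E\|_{\HS}$.
\end{proof}

If $\theta>0$ and $\alpha>1$, then $\log\rho^n\sim\theta m^{\alpha-1}$. So
$\rho^{\varepsilon n}$ grows faster than any power of $n$, for each $\varepsilon>0$.

\begin{lem}\label{Lexp}
Let $\theta>0$ and $\alpha>1$. There are deterministic vectors $x$ and $\chi^m$ in
$\mathbb R^n$ such that, with $\zeta=\ip{\chi^m}{\eta}$,
\[
|Q_k-\zeta x_k|\le Cn^2\qquad(1\le k\le n).
\]
For each $\varepsilon\in(0,1)$ we have $x_k\sim\rho^k$ uniformly for
$\varepsilon n\le k\le n$, and $|x_k|\le C\rho^{\varepsilon n}$ for
$k\le\varepsilon n$. The functions $s\mapsto\chi^m_{\lceil ms\rceil}1_{\{s\le T\}}$
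converge to $\chi$ in $L^1$ and $L^2$, and
\begin{equation}\label{chi}
\int_0^\infty\chi=\frac{\pi d}{\theta\sin\pi d},\qquad
\int_0^\infty\chi^2=\frac1{2\theta\sin\pi H}.
\end{equation}
\end{lem}

\begin{proof}
Put $\delta=\theta/m$, $r_k=\rho^{k-1}$, $x=\delta^{-d}A^{-1}r$ and
$\chi^m_i=\delta^d\sum_{l\le n}\rho^{-l}a_{l,i}$. Then
\[
(RA\eta)_k=\delta^{-d}\zeta\,r_k-\sum_{l=k}^n\rho^{k-1-l}(A\eta)_l .
\]
The last sum is $O(n^{1+d})$ by Lemma \ref{Lelem}. On $\mathbb R^n$ with the maximum
norm, $A^{-1}=B^{-1}V^{-1}(I-L)^dU^{-1}$ has norm $O(n^d)$. This proves the first
claim.

The vector $x'=Bx=\delta^{-d}A_0^{-1}r$ is given by
\[
x'_k=\frac{\delta^{-d}\rho^{k-1}}{w_k}\sum_{l=0}^{k-1}\pi_l\,\rho^{-l}\frac{u_k}{u_{k-l}} .
\]
The ratio $u_k/u_{k-l}$ is always $O(n^d)$, and is $1+O(l/k)$ for $l\le k/2$. So
$|x'_k|\le Cn\rho^k$, and the sum equals
\[
(1-1/\rho)^d+O(m^{1-d}/k)+O(n^d\rho^{-k/2}).
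\]
Hence $x'_k\sim\rho^k$ uniformly for $k\ge\varepsilon n/2$, and
$\max_{l\le k}|x'_l|\le C\rho^k$ for $k\ge\varepsilon n$. Now
$x=\bar h(L)x'+B''x'$. Uniformly for $k\ge\varepsilon n$, the $k$th entry of the
first term is $\rho^k(\bar h(1)+o(1))$ by dominated convergence, and that of the
second is $o(\rho^k)$ by Lemma \ref{LB}. The bound for $k\le\varepsilon n$ holds
because $B^{-1}$ is triangular and bounded on $\ell^\infty$.

An integration by parts gives
\[
\chi(s)=\frac{\theta^d}{\Gamma(d)}\int_s^\infty e^{-\theta\tau}(\tau/s)^d(\tau-s)^{d-1}d\tau .
\]
By Fubini's theorem, $\int\chi=\Gamma(1-d)\Gamma(1+d)/\theta$. The definition of
$\chi$ and the polarized form of \eqref{cov} give
$\int\chi^2=V_H^2\Gamma(2H+1)/(2\theta)$. The reflection formula turns these values
into \eqref{chi}. Finally, $\chi^m_i$ is the average over $((i-1)/m,i/m]$ of the
function obtained by replacing $e^{-\theta\tau}$ with
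$\rho^{-\lceil m\tau\rceil}1_{\{\tau\le T\}}$ in the last display. This weight tends
to $e^{-\theta\tau}$ and is at most $e^{-\theta\tau/2}$. By dominated convergence,
using \eqref{chi} with $\theta/2$, these functions tend to $\chi$ in $L^1$ and $L^2$.
So do their averages, since the averaging operators are contractions converging
strongly to the identity.
\end{proof}

The last lemma controls the denominator in \eqref{err}. Let $\bar Q=-pG\one$ be the
value of $Q$ when there is no jump, and put
\[
\mathcal I_k=\sum_{l\le k}Q_l^2,\qquad\bar{\mathcal I}_k=\sum_{l\le k}\bar Q_l^2,
\qquad\ell_k=\min(m,n-k).
\]

\begin{lem}\label{Llow}
Let $np\to\lambda\in(0,\infty)$, $\alpha>1$ and $\theta\in\mathbb R$.
\begin{itemize}
\item[(a)] There is $c_0>0$ such that $\|Q\|^2\ge c_0\ell_\tau$ whenever there is a
jump at $\tau\le n$.
\item[(b)] We have $\bar{\mathcal I}_{n-m}\ge n/C$ if $\theta\ge0$, and
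$\bar{\mathcal I}_{n-m}\ge m^2/(Cn)$ if $\theta<0$. In both cases
$\sum_{n-m<k\le n}\bar Q_k^2/\bar{\mathcal I}_k^2\le C/m$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We may assume $\ell=\ell_\tau\ge1$. Let
\[
\omega_k=\ell^{-1}\min(k-\tau+1,\ \tau+\ell-k)_+,\qquad
\varphi_k=\omega_{k-1}-\rho\,\omega_k .
\]
Then $\ell/4\le\sum_k\omega_k\le\ell$. The vector $\varphi$ is supported on
$[\tau,\tau+\ell]\subset[1,n]$, and $|\varphi_k|\le1/\ell+|\theta|/m\le C/\ell$.
From $AQ=RA\eta$ we get $(A\eta)_k=(AQ)_{k+1}-\rho(AQ)_k$. Summation by parts and
Lemma \ref{Lelem} give
\[
\ip{A\eta}{\omega}=\ip Q{A^\top\varphi}\le C\ell^{d-1/2}\|Q\| .
\]
On the other hand, $A$ has nonnegative entries, so we may discard all jumps except
the one at $\tau$:
\[
\ip{A\eta}{\omega}\ge\sum_k\omega_ka_{k,\tau}-p\ip{A\one}{\omega}
\ge C^{-1}\ell^d-C\ell\,n^{d-1}\ge\ell^d\,(C^{-1}-CT^{d-1}).
\]
Since $T\to\infty$, (a) follows.

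(b) Let $\theta\ge0$, and let $\varphi$ be the indicator of $[1,n-m]$. Then
$A^\top\varphi$ is supported on $[1,n-m]$ and has norm $O(n^{d+1/2})$, while
$\ip{G\one}{A^\top\varphi}=\ip{RA\one}{\varphi}\ge n^{2+d}/C$. Hence
$\bar{\mathcal I}_{n-m}\ge p^2n^3/C$. The sum in (b) is at most
$1/\bar{\mathcal I}_{n-m}$.

For $\theta<0$, \eqref{Gb} gives $\bar{\mathcal I}_{n-m}\ge p^2m^2n/C$ and
$|\bar Q_k|\le Cpm$. The sum is then at most $C/(mp^2n^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

The statement for $\alpha\le1$ is proved with Theorem \ref{T2}(ii) below. Let
$\alpha>1$.

\emph{Upper bound on $\{J\ge1\}$, for any $\theta$.} Let $\tau$ be the first jump
time. Then $Q_k=\bar Q_k$ for $k\le\tau$, and $\PP(\tau=k)\le p$. As $\log m=o(T)$,
\begin{equation}\label{ell}
\E[1/\ell_\tau;\,\tau<n]\le\frac1m+p\sum_{1\le\ell<m}\frac1\ell\le\frac Cm .
\end{equation}
For any $a>0$,
\begin{equation}\label{tel}
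\sum_k\frac{Q_k^2}{\max(a,\mathcal I_k)^2}\le\int_0^\infty\frac{dx}{\max(a,x)^2}=\frac2a,
\end{equation}
and the same holds for $\bar Q$. By \eqref{err}, on $\{J\ge1\}$ we have
$|\hat\theta_c-\theta|\le m(\Delta_1+\Delta_2+2\Delta_3)$, where
\[
\Delta_1=\frac{|\bar Q_\tau|}{\mathcal I_n},\qquad
\Delta_2=\frac{\sum_{\tau<k\le n}\xi_k|Q_k|}{\mathcal I_n},\qquad
\Delta_3=p\sqrt{\frac n{\mathcal I_n}} .
\]
We set these variables to zero on $\{J=0\}$, and show that each has second moment
at most $Cp/m$.

By Lemma \ref{Llow} and \eqref{tel},
\[
\E\Delta_1^2\le p\sum_{k\le n-m}\frac{\bar Q_k^2}{\max(c_0m,\bar{\mathcal I}_k)^2}
+p\sum_{n-m<k\le n}\frac{\bar Q_k^2}{\bar{\mathcal I}_k^2}\le\frac{Cp}m .
\]
By the Cauchy--Schwarz inequality and Lemma \ref{Llow}(a),
\[
\Delta_2^2\le J\sum_{k\le n}\xi_kP_k,\qquad
P_k=1_{\{\tau<k\}}\frac{Q_k^2}{\max(c_0\ell_\tau,\mathcal I_k)^2}.
\]
The variable $P_k$ is a function of $\xi_1,\dots,\xi_{k-1}$, and
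$\E[J\xi_k\mid\xi_1,\dots,\xi_{k-1}]\le p(J+1+np)$. Using \eqref{tel}, then
$\E[J\mid\tau]\le1+np$ and \eqref{ell}, we get
\[
\E\Delta_2^2\le p\,\E\Bigl[\frac{2(J+1+np)}{c_0\ell_\tau};\,\tau<n\Bigr]\le\frac{Cp}m .
\]
Finally,
\[
\E\Delta_3^2\le p^2n\Bigl(\E\Bigl[\frac1{c_0\ell_\tau};\,\tau<n\Bigr]
+\frac p{\bar{\mathcal I}_n}\Bigr)\le\frac{Cp}m .
\]
Thus $\E[(\hat\theta_c-\theta)^2;J\ge1]\le Cmp\le Cm^{1-\alpha}$.

\emph{The event $\{J=0\}$.} Its probability tends to $e^{-\lambda}$, and on it
\[
\hat\theta_c-\theta=cm\,\ip{G\one}{\one}/\|G\one\|^2 .
\]
This vanishes for $c=0$. For $\theta\ge0$ its modulus is at most
$cmp(n/\bar{\mathcal I}_n)^{1/2}\le C/T$, by Lemma \ref{Llow}(b). For $\theta<0$ it
tends to $c|\theta|$, by \eqref{Gb}. This proves (i), and (ii) apart from the lower
bound.

\emph{Lower bound for $\theta<0$.} There are at least $nm/2$ pairs $i<k\le n$ with
$k-i\le m$. For each of them $R_{k,i}\ge\rho^m\ge\frac34e^\theta$. Since
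$\|G-R\|_{\HS}^2\le Cm^2$, only $O(m^2)$ entries of $G-R$ exceed $\frac14e^\theta$
in modulus, and only $O(m)$ columns have squared norm above $m$. So at least $nm/4$
of the pairs satisfy
\[
G_{k,i}\ge\tfrac12e^\theta,\qquad\|Ge_i\|+\|Ge_k\|\le C\sqrt m .
\]
If $\xi=e_i+e_k$ for such a pair, then \eqref{Gb} gives $\|Q\|^2\le Cm$ and
\[
\ip Q{\xi-cp\one}=G_{k,i}+O(pm)+O(p\sqrt{nm})\ge\tfrac14e^\theta .
\]
Hence $\hat\theta_c-\theta\ge1/C$ on an event of probability at least
$\frac14nm\,p^2(1-p)^{n-2}\ge m^{1-\alpha}/C$. \qed

\subsection{Proof of Theorem \ref{T2}}

(i) Put $b=|\theta|$ and $\eta'=\xi-cp\one=\eta+(1-c)p\one$, and recall that
$mp\sim\lambda/T$. We first replace $G$ by $R$, using Lemma \ref{LG}(b). By
\eqref{iso},
\[
|\ip{\mathcal E\eta}{\eta'}|\le|\ip{\mathcal E\eta}{\eta}|+p\sqrt n\,\|\mathcal E\eta\|
=o_P(mp),\qquad\|(G-R)\eta\|^2=O_P(pm^2)=o_P(m).
\]
As $\E|\eta_k|$ and $\E|\eta'_k|$ are $O(p)$,
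\[
|\ip{D\eta}{\eta'}|\le C\sum_{k\le n}\phi_1(k/m)|\eta'_k|\sum_{i\le n}\phi_2(i/m)|\eta_i|
=O_P(T^{d-1})\,O_P(T^{-1}).
\]
Thus $\ip Q{\eta'}=\ip{R\eta}{\eta'}+o_P(1/T)$, where
\[
\ip{R\eta}{\eta'}=\ip{R\xi}{\xi}-p\ip{R\one}{\xi}-cp\ip{\xi}{R^\top\one}
+cp^2\ip{R\one}{\one}.
\]
We have $(R\one)_k=m(1-\rho^{k-1})/b$, $(R^\top\one)_k=m(1-\rho^{n-k})/b$ and
$\ip{R\one}{\one}\sim nm/b$. Also $J\Rightarrow N_1$. With probability tending to
one, the jumps are at distance at least $m\sqrt T$ from each other and from $0$ and
$n$. On this event $\ip{R\xi}{\xi}\le CJ^2e^{-b\sqrt T}$. Therefore
\[
T\ip Q{\eta'}=\frac\lambda b\bigl(c\lambda-(1+c)J\bigr)+o_P(1).
\]
On the same event, $\|Re_i\|^2\sim m/(2b)$ and $\ip{Re_i}{Re_k}=o(m)$ for distinct
jump times $i,k$. Since $p^2\|R\one\|^2=O(m/T)$, we obtain
$\|Q\|^2/m=J/(2b)+o_P(1)$. Now (i) follows from \eqref{err}.

\medskip
(ii) We claim that
\begin{equation}\label{triple}
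\Bigl(\ip{G\eta}{\eta},\ \frac{\ip{G\eta}{\one}}n,\ \frac{\|G\eta\|}{\sqrt n}\Bigr)
\Rightarrow\Bigl(\int_0^1Y_t\,d\widetilde N_t,\ \int_0^1Y_t\,dt,\ \|Y\|_{L^2(0,1)}\Bigr).
\end{equation}
Given $\varepsilon>0$, choose a kernel $g^\varepsilon$ within $\varepsilon$ of
$g_\vartheta$ in $L^2((0,1)^2)$ which is constant on the squares of a finite grid
and vanishes on the squares on or above the diagonal. Put
$G^\varepsilon_{k,i}=g^\varepsilon(k/n,i/n)$. With $G^\varepsilon,g^\varepsilon$ in
place of $G,g_\vartheta$, \eqref{triple} follows from the convergence of the finite
dimensional laws of $\sum_{k\le nt}\eta_k$ to those of $\widetilde N$. By Lemma
\ref{LG}(a), $\limsup\|G-G^\varepsilon\|_{\HS}/n\le\varepsilon$. So by \eqref{iso}
the replacement changes the left side of \eqref{triple} by at most $C\varepsilon$ in
$L^2(\PP)$. By the It\^o isometry the same is true of the right side. This proves
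\eqref{triple}.

Up to and including the first jump time, $Y_t=-\lambda\int_0^tg_\vartheta(t,s)ds<0$.
So the last component of the limit is positive. As
\[
T(\hat\theta_c-\theta)=\frac{\ip Q\eta+(1-c)\,np\,\ip Q\one/n}{\|Q\|^2/n},
\]
(ii) follows. The limit is nonzero on $\{N_1=1\}$ if $c=0$, and on $\{N_1=0\}$ if
$c\neq0$. For $\alpha\le1$ the sequence $T$ is bounded, so $\hat\theta_c$ is not
consistent. This completes the proof of Theorem \ref{T1}.

\medskip
(iii) We prove the first claim assuming only that $mp\to0$ and $\liminf np>0$. In
the notation of Lemma \ref{Lexp}, put $\zeta'=\rho^{-n}\ip x{\xi-cp\one}$. That
lemma, with $\varepsilon=1/2$, shows that
\begin{equation}\label{rev}
\rho^{-n}x_{n+1-\lceil ms\rceil}1_{\{s\le T\}}\to e^{-\theta s}
\quad\text{in $L^1$ and $L^2$}.
\end{equation}
In particular $\|x\|^2\sim m\rho^{2n}/(2\theta)$. Suppose that, for some
$s_m\ge1/n$, the pair $(\zeta,\zeta')/s_m$ has a limit in law whose first component
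is almost surely nonzero. Then the remainder $O(n^2)$ in Lemma \ref{Lexp} is
negligible in \eqref{err}, and
\begin{equation}\label{ratio}
\rho^n(\hat\theta_c-\theta)=2\theta\,\zeta'/\zeta+o_P(1).
\end{equation}

Take $s_m=mp$. For fixed $a>0$, the probability of a jump among the first $am$
indices tends to zero, and
\[
\frac1{mp}\,\E\sum_{i>am}\chi^m_i\xi_i\to\int_a^\infty\chi .
\]
Letting $a\to\infty$ gives $\ip{\chi^m}{\xi}=o_P(mp)$, hence
$\zeta/(mp)\to-\int_0^\infty\chi$ in probability. The same argument in reversed
time, based on \eqref{rev}, gives $\zeta'/(mp)\to-c/\theta$. The first claim follows
from \eqref{ratio} and \eqref{chi}.

Now let $np\to\lambda$ and $c=0$. The probability of a jump before $\varepsilon n$
is at most $C\varepsilon$. If there is none and $J\ge1$, Lemma \ref{Lexp} gives
\[
\hat\theta_{ML}-\theta=(1+o_P(1))\,\frac{2\theta}{\zeta}\,\rho^{-2n}\sum_{k\le n}\rho^k\xi_k .
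\]
The sum lies between $\rho^{k^*}$ and $J\rho^{k^*}$, where $k^*$ is the last jump
time. We have $\log|\zeta|=O_P(\log m)=o_P(T)$ and $n\log\rho\sim\theta T$. The law
of $k^*/n$ given $J\ge1$ converges to that of $\tau^*$ given $N_1\ge1$. As
$\varepsilon$ is arbitrary, the second claim follows. \qed

\subsection{Proof of Theorem \ref{T3}}

Consistency follows from (i)--(iii) by passing to subsequences. In (i), note that
$mp\to0$ when $\gamma<\infty$.

\medskip
(i) Put $b=|\theta|$, $\gamma_m=nmp^2$ and $Y=R\eta$, so that
$Y_{k+1}=\rho Y_k+\eta_k$. As in \cite{PM}, we square this recursion and sum:
\[
(1-\rho^2)\|Y\|^2=\|\eta\|^2+2\rho\ip Y\eta-Y_{n+1}^2 .
\]
Since $\E\eta_k^4\le\sigma^2$ and $n\sigma^2\to\infty$, we have
$\|\eta\|^2/(n\sigma^2)\to1$ in probability. Also
$\E\ip Y\eta^2\le C\sigma^4nm$ and $\E Y_{n+1}^2\le C\sigma^2m$. Hence
\begin{equation}\label{lln}
\frac{\|Y\|^2}{\sigma^2nm}\to\frac1{2b}\quad\text{in probability}.
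\end{equation}
By \eqref{iso} and \eqref{Gb}, $\|Q-Y\|^2=O_P(\sigma^2m^2)$ and
$\ip{Q-Y}{\eta}=O_P(\sigma^2m)$. Therefore
\begin{equation}\label{red}
\hat\theta_{LS}-\theta=(2b+o_P(1))\,\frac{\ip Y\eta}{n\sigma^2}+O_P(1/T).
\end{equation}

Let $\gamma=\infty$. By \eqref{lln}, the conditional variances of the martingale
differences $Y_k\eta_k/(\sigma^2\sqrt{nm})$ have a sum converging to $1/(2b)$. As
$\E Y_k^4\le C(m^2\sigma^4+m\sigma^2)$, the sum of their fourth moments is at most
\[
C\Bigl(\frac1{n\sigma^2}+\frac1{nm\sigma^4}\Bigr)\to0 .
\]
The martingale central limit theorem \cite[Corollary 3.1]{HH} gives
$\ip Y\eta/(\sigma^2\sqrt{nm})\Rightarrow\mathcal N(0,1/(2b))$. With \eqref{red},
this is the claim.

Let $\gamma<\infty$, so that $p\to0$. We have
\[
\ip Y\eta=\ip{R\xi}{\xi}-p\ip{(R+R^\top)\one}{\eta}-p^2\ip{R\one}{\one}.
\]
The middle term is centred with variance at most $Cp^3nm^2=C\gamma_m^2/(np)$, and
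$p^2\ip{R\one}{\one}\sim\gamma_m/b$. So \eqref{red} becomes
\begin{equation}\label{red2}
\frac{\hat\theta_{LS}-\theta}{mp}
=(2b+o_P(1))\Bigl(\frac{\ip{R\xi}{\xi}}{\gamma_m}-\frac1b\Bigr)+o_P(1).
\end{equation}

Suppose $\gamma=0$. For fixed $a>0$, the probability of two jumps at distance at
most $am$ is at most $a\gamma_m\to0$. The pairs at larger distance contribute at
most $C\gamma_me^{-ab}$ to $\E\ip{R\xi}{\xi}$. Hence
$\ip{R\xi}{\xi}=o_P(\gamma_m)$, and the limit in \eqref{red2} is $-2$.

Suppose $0<\gamma<\infty$. It remains to show that
$\ip{R\xi}{\xi}\Rightarrow\mathcal D_{\gamma/b}$. This is a Poisson limit for close
pairs in the spirit of \cite{SB}, and we prove it directly. Put $\nu_m=mp$, so that
$\nu_m^2T\to\gamma$. Cut $\{1,\dots,n\}$ into blocks of length $\ell m$, where
$\ell=\lfloor T^{1/8}\rfloor$. The pairs that straddle a boundary contribute at most
$C(T/\ell)p^2m^2\to0$ to the expectation. Those inside the last, incomplete block
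contribute $O(\nu_m^2\ell)\to0$. The contributions of the $\lfloor T/\ell\rfloor$
complete blocks are independent copies of a variable $S$. A block contains three or
more jumps with probability at most $(\nu_m\ell)^3=o(\nu_m^2\ell)$. So, for $u>0$,
\begin{align*}
\E(1-e^{-uS})&=p^2(1-p)^{\ell m-2}\sum_{j=1}^{\ell m-1}(\ell m-j)
\bigl(1-e^{-u\rho^{j-1}}\bigr)+o(\nu_m^2\ell)\\
&=\nu_m^2\ell\Bigl(\int_0^\infty\bigl(1-e^{-ue^{-bt}}\bigr)dt+o(1)\Bigr).
\end{align*}
Substituting $x=e^{-bt}$, we find that
$(\E e^{-uS})^{\lfloor T/\ell\rfloor}\to\E e^{-u\mathcal D_{\gamma/b}}$, as required.

\medskip
(ii) Since $n\sigma^2\to\infty$, the finite dimensional laws of
$\sum_{k\le nt}\eta_k/(\sigma\sqrt n)$ converge to those of $W$. The proof of
\eqref{triple} therefore applies with $\eta/(\sigma\sqrt n)$ and $W$ in place of
$\eta$ and $\widetilde N$. The limit $Y$ is a centred Gaussian element of $L^2(0,1)$
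with nonzero covariance, so its norm is almost surely positive. The ratio
$T(\hat\theta_{LS}-\theta)=n\ip{G\eta}{\eta}/\|G\eta\|^2$ is unchanged by the
rescaling, and (ii) follows.

\medskip
(iii) The case $\nu=0$ was included in the proof of Theorem \ref{T2}(iii). Otherwise
take $s_m=1$ if $\nu<\infty$, and $s_m=\sigma\sqrt m$ if $\nu=\infty$. For $c=1$,
both $\zeta$ and $\zeta'$ are linear forms in $\eta$. By Lemma \ref{Lexp} and
\eqref{rev}, their weights, read from the beginning and from the end of the sample
respectively, converge in $L^2$ to $\chi$ and $e^{-\theta s}$.

Replace these weights by fixed step functions with compact support. As
$m\sigma^2/s_m^2$ is bounded, this changes $(\zeta,\zeta')/s_m$ by an arbitrarily
small amount in $L^2(\PP)$. The two new sums involve disjoint sets of indices for
large $m$, because $T\to\infty$. The Poisson or the normal approximation of the
binomial law then yields
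\[
(\zeta,\zeta')/s_m\Rightarrow
\Bigl(\int_0^\infty\chi\,d\widetilde N'',\ \int_0^\infty e^{-\theta s}d\widetilde N'_s\Bigr)
\]
if $\nu<\infty$, and the same with two independent Brownian motions if $\nu=\infty$.

If $\nu<\infty$, the first component is infinitely divisible with infinite L\'evy
measure, since $\chi>0$ on $(0,\infty)$. Such a law has no atoms
\cite[Theorem 27.4]{Sato}. If $\nu=\infty$, the components are independent centred
normal variables, with variances $1/(2\theta\sin\pi H)$ and $1/(2\theta)$ by
\eqref{chi}. In both cases \eqref{ratio} applies and gives the result. \qed

\section{Discussion}

We report no new simulations. The theorems lead to the following conclusions.

\begin{enumerate}
\item No rate above depends on $H$, and no limit law changes type at $H=3/4$. The
experiments of \cite{ABRT} use $\theta>0$ and $\alpha=2$. In that case the error is
exponentially small in $m$, so each of the polynomial normalizations proposed there
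gives the limit zero.

\item The type of the limit is decided by the sign of $\theta$ and the frequency of
the jumps. Let $\alpha>1$. For the symmetric walk, $p=1/2$, the LSE has the normal
and Cauchy limits known for the continuous record MLE under fBm \cite{BK,BCS,Tan}.
For $p=1-e^{-\lambda/m}$, which means $\lambda$ jumps per unit of time, the limit is
still normal when $\theta<0$, but is a ratio of Poisson integrals when $\theta>0$.

\item The choice $\lambda=m\ln2$ of \cite[Remark 3.4]{ABRT} gives
$p\sim m^{1-\alpha}\ln2$. For $\theta<0$ the limit of the LSE is normal if
$1<\alpha<3$, of Dickman type if $\alpha=3$, and constant if $\alpha>3$. For
$\theta>0$ it is Cauchy if $1<\alpha<2$, a ratio of Poisson integrals if $\alpha=2$,
and constant if $\alpha>2$.

\item Our sharpness statements concern the estimators $\hat\theta_c$ and are not
minimax bounds. Because the innovations take two known values, the exact likelihood
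of \eqref{model} is degenerate. Indeed, for large $m$, $\xi_2$ is the integer
nearest to $Z_2+p$, and then $\theta=m(Z_2-\eta_2)/Q_2$. The function maximized by
$\hat\theta_{ML}$ should thus be regarded as a pseudo-likelihood.
\end{enumerate}

\end{document}
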